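# Tight lower bounds for solving hard-capacitated $k$-means by aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FPT algorithm of Xu, Möhring, Xu, Zhang and Zou for hard-capacitated $k$-means (HCKM) groups the data into $O(k)$ cells and then treats the points of a cell as interchangeable. Its proved ratio is $69+\epsilon$. We determine how far methods of this kind can go in high dimension, even if the step after the grouping has unlimited time. With $O(k)$ cells, the limiting ratio is $5$ if the cells must be near-optimal for $k$-means. It is $2$ if the cells are arbitrary, possibly random, but chosen without seeing the capacity. In the latter setting, ratio $1+\epsilon$ takes $k^{\Theta(\epsilon^{-1}\log\epsilon^{-1})}$ cells. For nonuniform capacities the last two answers become $3$ and $k^{\Theta(\epsilon^{-2})}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the nonuniform bounds also hold for every polynomial-time grouping that does see the capacities.

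**Keywords:** Lower bound, FPT approximation, capacitated clustering, $k$-means, aggregation.

## 1. Introduction

The $k$-means problem (KM) asks for a partition of $n$ points of $\mathbb R^d$ into $k$ clusters with the least total squared distance to the centroids. It is APX-hard [1]. However, $O(k\log\epsilon^{-1})$ centers that cost at most $1+\epsilon$ times the optimum can be found in polynomial time [2]. In HCKM, no cluster may have more than $u$ points.

Following an idea of Adamczyk et al. [3] for $k$-median, Xu et al. [4] solve HCKM in two steps. A KM subroutine cuts the data into $O(k)$ Voronoi regions. An exhaustive search then decides how many points each region sends to each cluster. They prove the ratio $69+\epsilon$. They also suggest replacing the two subroutines to get a better trade-off, and carrying the method over to nonuniform capacities. We ask how much these changes can achieve.

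The question concerns the method, since HCKM has FPT approximation schemes based on sampling [5, 6, 7]. But grouping first and solving afterwards is also common in streaming and constrained clustering [8, 9], and good upper bounds are known. Barger and Feldman [10] show that $k^{O(1/\epsilon^2)}$ groups preserve KM costs within $1+\epsilon$. For fair $k$-means in fixed dimension, merging small groups gives the ratio $5+\epsilon$ [11], which Cheng et al. [12] improve to $3+\epsilon$.

The closest lower bounds are of other kinds. Cheng et al. prove that beating $3$ for fair $k$-means is NP-hard, which does not restrict a second step that takes exponential time. Bhattacharya et al. [6] bound the length of lists of candidate solutions. Dallal and Krauthgamer [13] give a logarithmic lower bound on movement coresets for min-sum clustering. We know of no earlier lower bound for arbitrary groupings under capacities.

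**Our contribution** We call the first step an *aggregation*, and call it *oblivious* if, as in [4], it does not see the capacities. The second step may use unlimited time, but it treats the points of a cell as interchangeable. We prove the following bounds, with matching upper bounds.

1. For uniform capacities, $O(k)$ cells that are near-optimal for KM cannot beat the ratio $5$.
2. For uniform capacities, no oblivious aggregation with $k^{1+o(1)}$ cells beats $2$. An oblivious aggregation with ratio $1+\epsilon$ needs $k^{\Omega(\epsilon^{-1}\log\epsilon^{-1})}$ cells.
3. For nonuniform capacities, the corresponding bounds are $3$ and $k^{\Omega(\epsilon^{-2})}$. They hold unconditionally for oblivious aggregations. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, they hold for all polynomial-time aggregations.

Thus, in settings 2 and 3, no fixed polynomial number of cells gives an approximation scheme. In contrast, weighted samples of size $\tilde O(k\epsilon^{-6})$ preserve all capacitated costs [14].

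These lower bounds use growing dimension, and they do not cover algorithms that reassign individual points by their true distances. The upper bounds in setting 2 are existence results, while the others run in polynomial time. We also show that, for a KM subroutine known only through its guarantee, the exact constant in place of $69$ is $9+4\sqrt2\approx14.66$.

Section 2 sets up the model and builds the instances. Section 3 proves the lower and upper bounds and ends with the main theorems.

## 2. Hard Instances

A data set $X$ is a list of $n$ points, with repetitions allowed. Write $d(x,y)=\|x-y\|^2$ and $d(x,G)=\min_{g\in G}d(x,g)$. For a partition $P$ of $X$, let $P(x)$ be the part containing $x$. With $\mathrm{ctr}$ denoting the centroid, put
$$v_P=\big(x-\mathrm{ctr}(P(x))\big)_{x\in X},\qquad cost(P)=\|v_P\|^2 .$$

Given capacities $u=(u_1,\dots,u_k)$, a partition into clusters $X_1,\dots,X_k$ is *feasible* if $|X_i|\le u_i$ for all $i$. Capacities are not tied to locations. They are *uniform* if all $u_i$ are equal. Let $opt(u)$ be the least feasible cost, and $opt_{KM}$ the least cost without capacities.

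The algorithm of [4] computes a representing set $S$, with nearest-point map $\pi$. It then solves HCKM under the distance
$$h(x,c)=d(x,\pi(x))+d(\pi(x),\pi(c))+d(\pi(c),c).$$
Exchanging two points of one Voronoi region leaves the $h$-cost unchanged. So $h$ determines only how many points each region sends to each cluster. A guarantee derived from the $h$-cost must hold however these points are picked, and in particular when they are picked at random.

**Definition 1.** An *aggregation* is a possibly randomized procedure that outputs a partition $\mathcal K$ of $X$ into *cells*. It is *oblivious* if it sees only $X$ and $k$.

A *plan* consists of integers $f(K,i)\ge0$ with $\sum_i f(K,i)=|K|$ and $\sum_K f(K,i)\le u_i$. To execute it, each cell is dealt to the clusters with these counts, uniformly at random and independently of the other cells. Let $B(\mathcal K,u)$ be the least expected cost of the resulting partition over all plans. The aggregation *has ratio* $\rho$ if $\mathbb E\,B(\mathcal K,u)\le\rho\cdot opt(u)$ on every feasible instance.

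The plan may depend on the whole instance. Costs are measured at the true centroids, so the final update step of [4] is included. The next two lemmas bound $B$ from both sides.

**Lemma 2.** *If $P$ is feasible for $u$, then $B(\mathcal K,u)\le\|v_{\mathcal K}\|^2+\|v_{\mathcal K}-v_P\|^2$. If moreover $\mathcal K$ refines $P$, then $B(\mathcal K,u)\le\|v_P\|^2$.*

*Proof.* Use the plan $f(K,i)=|K\cap P_i|$, and charge cluster $i$ to the center $\mathrm{ctr}(P_i)$. The expected charge is
$$cost(\mathcal K)+\sum_{K,i}f(K,i)\,d(\mathrm{ctr}(K),\mathrm{ctr}(P_i)),$$
which is the first bound. If $\mathcal K$ refines $P$, this plan returns $P$. ∎

**Lemma 3.** *Fix a plan and a cluster $i$ of size $n_i\ge1$. Put $p(x,i)=f(K,i)/|K|$ for $x\in K$, and $c_i=\frac1{n_i}\sum_xp(x,i)x$. The expected cost of the cluster is at least $(1-1/n_i)\sum_xp(x,i)d(x,c_i)$.*

*Proof.* The cost of the cluster $X_i$ is $\sum_{x\in X_i}d(x,c_i)-n_i\,d(\mathrm{ctr}(X_i),c_i)$. The sum of $f$ points drawn from $K$ without replacement has total variance at most $f$ times that of one draw. One draw has total variance at most $\frac1{|K|}\sum_{x\in K}d(x,c_i)$. Since the cells are independent,
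$$n_i^2\,\mathbb E\,d(\mathrm{ctr}(X_i),c_i)\le\sum_xp(x,i)d(x,c_i).\qquad∎$$

Our instances contain a set $Y$ of points that can be served by any one of several families of sites. Large stacks of coincident points hold the centers at the sites, and the capacities decide which families have room for $Y$.

**Definition 4.** A *site system* consists of a finite set $Y$, disjoint sets $F_1,\dots,F_T$ of $\kappa$ *sites* each, and maps $\pi_j:Y\to F_j$. Each site of $F_j$ has $|Y|/\kappa$ preimages, and $d(y,\pi_j(y))$ has the same value $b_j$ for all $y$. With $Z=\bigcup_jF_j$, we require
$$d(x,z')\le d(x,z)+d(z,z')\qquad(x\in Y\cup Z,\ z,z'\in Z).\tag{1}$$
We write $G_j=F_j\cup\dots\cup F_T$. For a nonempty set $G$ of sites, put
$$\beta(\mathcal K,G)=\frac1{|Y|}\sum_{K\in\mathcal K}\ \min_{g\in G}\sum_{y\in K\cap Y}d(y,g).$$

We use three systems, each with a parameter $N\to\infty$. In the first two, $T\ge2$, the vectors $e_{j,a}$ ($j\in[T]$, $a\in[N]$) are orthonormal, and $1\le\ell_1\le\dots\le\ell_T$ are fixed rationals.

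- **Lines.** $Y$ consists of the points $\sum_j\ell_je_{j,y_j}$ with $y\in[N]^T$. The map $\pi_j$ deletes the $j$-th term, and $F_j=\pi_j(Y)$. So $\kappa=N^{T-1}$ and $b_j=\ell_j^2$. Here $d$ is a weighted Hamming distance, which gives (1).

- **Stars.** Fix a rational $0<\gamma\le1/8$ with $q:=\gamma^2\sum_j\ell_j^2\le1$. Now $Y$ consists of the points $\gamma\sum_j\ell_je_{j,y_j}$. Let $F_j=\{\ell_je_{j,a}:a\in[N]\}$ and $\pi_j(y)=\ell_je_{j,y_j}$. So $\kappa=N$ and $b_j=q+(1-2\gamma)\ell_j^2$, and every other site $z\in F_j$ has $d(y,z)=q+\ell_j^2$. The sites are pairwise orthogonal and $q\le d(y,z)\le q+\|z\|^2$, which gives (1).

- **Cube.** Fix $0<\theta\le1/4$ and let $T=2$. The sets $F_1$ and $F_2$ are the even and odd vertices of the cube $\{0,2\}^N$. On each edge, $Y$ has one point, at Euclidean distance $1-\theta$ from the even end. The maps $\pi_1,\pi_2$ give the two ends. So $\kappa=2^{N-1}$, $b_1=(1-\theta)^2$ and $b_2=(1+\theta)^2$. Inequality (1) holds coordinate by coordinate.

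In each system $|Y|/\kappa\to\infty$, while $\Delta=\max_{z\in Z}d(z,F_T)$ stays bounded.

A *stack instance* is built from sets $Y,Z$ satisfying (1) and an accuracy $\eta\in(0,1)$. Each site has integers $A_z\ge1$ and $r_z\ge0$. Each cluster has integers $a_i\ge1$ and $s_i\ge0$, with $\sum_ia_i=\sum_zA_z$.

Let $\Lambda\ge2$ be an integer upper bound on $k$, $|Y|$, $|Z|$, $\sum s_i$, $\sum r_z$ and $1/\eta$. Let it also bound every nonzero value of $d$ on $Y\cup Z$ and its reciprocal. With $W=100\Lambda^{10}$, the instance is
$$X=Y\text{ together with }WA_z+r_z\text{ copies of each }z\in Z,\qquad u_i=Wa_i+s_i .$$
A *packing* is a map $\zeta:[k]\to Z$ with $\sum_{\zeta(i)=z}a_i=A_z$ for all $z$. Its *surplus* at $z$ is $\sigma(z)=\sum_{\zeta(i)=z}s_i-r_z$.

From a site system we build three kinds of stack instances.

**The uniform instances $U_j$.** Put $R=\lceil2\Delta/\eta\rceil+1$, and take $N$ so large that $|Y|/\kappa\ge R^T$. A site $z\in F_t$ has $A_z=R^t$ and $r_z=0$. There are $k=\kappa\sum_{t=1}^TR^t$ clusters, all with $a_i=1$ and $s_i=\lceil|Y|/(\kappa R^j)\rceil$.

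**The nonuniform instances $V_j$.** Number the sites $z_1,\dots,z_k$, where $k=T\kappa$. Put $A_{z_i}=a_i=i$ and $r_{z_i}=0$. Let $s_i=|Y|$ if $z_i\in F_j$, and $s_i=0$ otherwise.

In each of these two families we use one $\Lambda$ for all $j$, so that $X$ and $k$ do not depend on $j$.

**The nonuniform instance $V(\varphi_1,\dots,\varphi_T)$.** Here the $\varphi_j$ are 3-CNF formulas on disjoint variables. Take new variables $t_1,\dots,t_T$. Form a *hard* clause $\neg t_j\vee C$ for each clause $C$ of $\varphi_j$, and a *soft* clause $(t_j)$ for each site of $F_j$. As in [15], give each occurrence of a repeated variable its own copy, and tie the copies together by a cycle of hard implications. Every literal now occurs at most twice.

Next build a graph on the literals and clauses, in the manner of constraint logic [16]. Join each literal to its negation by an edge of weight $2$, and to each clause containing it by an edge of weight $1$. All degrees lie between $1$ and $4$. The *demand* of a literal is its number of occurrences. Hard clauses have demand $1$ and soft clauses have demand $0$.

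Place each soft clause at its site. Every other vertex $v$ becomes an *auxiliary* site $z_0+Me_v$. Here $z_0$ is a fixed old site, the $e_v$ are new orthonormal directions, and $M$ is an integer bounding the Euclidean diameter of the site system. For two distinct points, $d$ is computed by replacing auxiliary sites with $z_0$ and adding $M^2$ for each replacement. So (1) still holds.

Number the edges $1,\dots,E$ and put $Q=2E^5+1$. Edge $e$ gives two clusters, both with
$$a_e=1+eQ+e^2Q^2+e^3Q^3+e^4Q^4 .$$
One of them has $s=|Y|\cdot\text{weight}(e)$ and the other has $s=0$. A vertex $v$ has $A_v=\sum_{e\ni v}a_e$ and $r_v=|Y|\cdot\text{demand}(v)$.

Suppose the system is Lines or Stars and each formula has size at most $N$. Then $k=2E=O(\kappa)$, and the instance, with all repeated points written out, can be built in time polynomial in $N$. The following procedure uses it to turn an aggregation into a satisfiability test. The pruning scheme comes from the theory of selective and membership-comparable sets [17, 18].

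**Algorithm 1** Deciding 3-SAT with an aggregation

```
Input: a 3-CNF formula φ
1: list ← (φ)
2: for each variable ξ of φ
3:     replace each formula in list by its restrictions to ξ=0 and ξ=1
4:     while list has at least T formulas
5:         build V(φ_1,...,φ_T) from the first T of them, with variables renamed apart
6:         if its total capacity is less than n, delete φ_1
7:         otherwise estimate E β(K,F_j) for each j by running the aggregation,
               and delete a formula φ_j with the largest estimate
8: accept if and only if some formula in list is the constant true
```

## 3. Analysis

Throughout, $T,\gamma,\theta,\eta$ and $\epsilon$ are fixed. Constant factors in cell counts may depend on them.

### 3.1 Lower-bound Analysis

We first show that the stacks hold the centers in place, even if cells mix points of $Y$ with points of several stacks.

**Lemma 5.** *In a stack instance the following hold.*

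*(a) If a packing and a map $\pi:Y\to Z$ satisfy $|\pi^{-1}(z)|\le\sigma(z)$ for all $z$, then the instance is feasible and $opt(u)\le\sum_yd(y,\pi(y))$.*

*(b) If $B(\mathcal K,u)\le\Lambda|Y|$, then there is a packing such that, for every nonempty $G\subseteq Z$,*
$$B(\mathcal K,u)\ge|Y|\big(\beta(\mathcal K,G)-\eta\big)-\sum_z\sigma(z)\,d(z,G).$$

*Proof.* (a) The clusters packed at $z$ can hold all copies of $z$ together with $\pi^{-1}(z)$.

(b) Write $B=B(\mathcal K,u)\le\Lambda^2$. Take an optimal plan, with the notation of Lemma 3. Since $n\ge W\sum a_i$ and $n_i\le u_i$ for all $i$, we have $|n_i-Wa_i|\le\Lambda$. Lemma 3 gives
$$(1-2/W)\sum_{x,i}p(x,i)d(x,c_i)\le B,$$
so this sum is at most $2\Lambda^2$.

Cluster $i$ has $p$-mass at least $W-2\Lambda$ on copies of sites. Hence it has mass at least $W/(2\Lambda)$ on the copies of one site, which we call $\zeta(i)$. It follows that $d(\zeta(i),c_i)\le4\Lambda^3/W$.

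If $x$ is not located at $\zeta(i)$, then $d(x,\zeta(i))\ge1/\Lambda$. The triangle inequality therefore gives $d(x,c_i)\ge(1-4\Lambda^2/\sqrt W)\,d(x,\zeta(i))$ for every $x$. Put $\Phi=\sum_{x,i}p(x,i)d(x,\zeta(i))$. By the choice of $W$ we get $B\ge(1-\frac1{2\Lambda^3})\Phi$. Thus $\Phi\le2\Lambda^2$ and $B\ge\Phi-\eta$.

We check that $\zeta$ is a packing. The pairs $(x,i)$ in which $x$ is a copy of a site other than $\zeta(i)$ have total mass at most $\Lambda\Phi\le2\Lambda^3$. So for each $z$,
$$W\Big|\sum_{\zeta(i)=z}a_i-A_z\Big|\le2\Lambda^3+|Y|+r_z+k\Lambda<W .$$
The integer inside the absolute value must therefore be zero.

Finally fix $G$. By (1), a copy of $z$ satisfies $d(z,\zeta(i))\ge d(z,G)-d(\zeta(i),G)$. Applying (1) with the site of $G$ nearest to $\zeta(i)$ also gives
$$\sum_{y\in K\cap Y}d(y,\zeta(i))\ge\min_{g\in G}\sum_{y\in K\cap Y}d(y,g)-|K\cap Y|\,d(\zeta(i),G).$$
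Weight these inequalities by $p(\cdot,i)$, which is constant on each cell, and sum them:
$$\Phi\ge|Y|\beta(\mathcal K,G)+\sum_z(WA_z+r_z)\,d(z,G)-\sum_in_i\,d(\zeta(i),G).$$
Since $n_i\le Wa_i+s_i$ and $\zeta$ is a packing, the claim follows. ∎

**Lemma 6.** *The bounds*
$$opt(u)\le|Y|\,b_j\qquad\text{and}\qquad B(\mathcal K,u)\ge|Y|\big(\beta(\mathcal K,G)-2\eta\big)\ \text{ for every }\mathcal K$$
*hold in each of the following cases:*

1. *in $U_j$, with $G=G_j$;*
2. *in $V_j$, with $G=F_j$;*
3. *in $V(\varphi_1,\dots,\varphi_T)$, with $G=F_j$, if $\varphi_j$ is the only satisfiable formula.*

*Proof.* Since $\beta\le\Lambda$, for the second bound we may assume that Lemma 5(b) applies.

*Case 1.* Let $s$ be the common value of the $s_i$, so that $|Y|\le s\kappa R^j\le2|Y|$. Every packing has surplus $R^ts$ at each site of $F_t$. Hence Lemma 5(a) applies to $\pi_j$. The second bound follows from
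$$\sum_z\sigma(z)d(z,G_j)\le\Delta\kappa s\sum_{t<j}R^t\le\frac{2\Delta|Y|}{R-1}\le\eta|Y| .$$

*Case 2.* Every site needs a cluster and $k=|Z|$, so the only packing is $i\mapsto z_i$. Its surplus is $|Y|$ on $F_j$ and zero elsewhere. Both bounds follow from Lemma 5.

*Case 3.* No carries occur when the numbers $a_e$ are added in base $Q$. So in a packing, the edge numbers of the clusters at $v$ have the same power sums of orders $0,\dots,4$ as the edges at $v$. There are at most four such edges, and by Newton's identities the two multisets agree.

A packing therefore sends one cluster of each edge to each of its ends, and every such map is a packing. Orient each edge toward the end that gets the cluster with $s>0$. Then
$$\sigma(v)=|Y|\cdot(\text{incoming weight of }v-\text{demand}(v)).$$
Call the orientation *valid* if $\sigma\ge0$ everywhere.

Satisfy $\varphi_j$, make $t_j$ true, and make the other $t_i$ false. Direct each edge of weight $2$ to the true literal. Direct each edge of weight $1$ to the clause if its literal is true, and to the literal otherwise. This orientation is valid and has surplus $|Y|$ on $F_j$. Lemma 5(a) gives the first bound.

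Now take the packing from Lemma 5(b). If it is not valid, some auxiliary site $v$ has $\sigma(v)\le-|Y|$. Apply Lemma 5(b) to the set of all sites except $v$. This gives $B\ge|Y|(M^2-\eta)$, which suffices because $M^2\ge\beta(\mathcal K,F_j)$.

If it is valid, call a literal true when it receives its edge of weight $2$. A false literal must receive all its other edges, so clauses receive edges only from true literals. Hence all hard clauses are satisfied. A soft clause of $F_i$ can then receive its edge only if $\varphi_i$ is satisfiable. So $\sigma=0$ on $F_i$ for all $i\ne j$.

Apply Lemma 5(b) to the union of $F_j$ and the auxiliary sites. Its last sum vanishes. Every auxiliary site is at least as far from each $y\in Y$ as every site of $F_j$, so the value of $\beta$ is $\beta(\mathcal K,F_j)$. ∎

It remains to show that a few cells cannot suit all families at once. We say that a system has *uniform gap $\rho$ at exponent $t$* if every partition with $O(\kappa^t)$ cells satisfies
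$$\frac1T\sum_{j=1}^T\frac{\beta(\mathcal K,G_j)}{b_j}\ge\rho-o(1)\qquad(N\to\infty).$$
The *nonuniform gap* is defined in the same way, with $F_j$ in place of $G_j$.

**Lemma 7.** *The following gaps hold.*

| System | $\ell_j$ | $T$ | Exponent | Gap |
|---|---|---|---|---|
| Lines | $1+j/T$ | any | $1+1/T$ | uniform, $2-8/T$ |
| Lines | $1$ | any | $1+1/T$ | nonuniform, $3-2/T$ |
| Stars | $(1+2\gamma)^j$ | $\lfloor\ln(1/\gamma)/(4\gamma)\rfloor$ | $T/3$ | uniform, $1+\gamma/2$ |
| Stars | $1$ | $\lfloor\gamma^{-2}\rfloor$ | $T/3$ | nonuniform, $1+\gamma/2$ |

*Proof.* For each cell, let $g_1,\dots,g_T$ be sites attaining the $T$ minima in the definition of $\beta$. It suffices to bound $\frac1T\sum_jd(y,g_j)/b_j$ from below for all but $o(|Y|)$ points $y$, where the $g_j$ are those of the cell of $y$.

*Lines.* View a site of $F_j$ as a word with position $j$ blank. Call $y$ exceptional if each letter $y_i$ is the $i$-th letter of some $g_j$. A cell has at most $T^T$ exceptional points, and there are $O(N^{T-1/T})$ cells. So only $o(|Y|)$ points are exceptional.

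Any other $y$ has a position $i$ at which it agrees with no $g_j$. Then $d(y,g_j)\ge\ell_i^2$ for all $j$. Moreover, $d(y,g_j)\ge2\ell_i^2+\ell_t^2$ if $g_j\in F_t$ with $t\ne i$. In the nonuniform case, the average is therefore at least $(1+3(T-1))/T=3-2/T$.

In the uniform case $g_j\in G_j$, so $d(y,g_j)\ge2\ell_i^2+\ell_j^2$ for $j>i$. Comparing sums with integrals of $x^{-2}$, we find that the average is at least
$$\frac{\ell_i^2}T\sum_{j}\ell_j^{-2}+\frac{\ell_i^2}T\sum_{j>i}\ell_j^{-2}+\frac{T-i}T
\ \ge\ \ell_i^2\Big(\frac12-\frac1T\Big)+\ell_i^2\Big(\frac1{\ell_i}-\frac12-\frac1T\Big)+2-\ell_i\ \ge\ 2-\frac8T .$$

*Stars.* We first check that $q\le1$. This is clear in the last row. In the third row, $1-(1+2\gamma)^{-2}\ge2\gamma$, so $q\le\gamma\ell_T^2/2\le\gamma e^{4\gamma T}/2\le1/2$.

In the third row we also have $(1-2\gamma)(1+2\gamma)^2\ge1$, so $b_t\ge q+\ell_j^2$ for $t>j$. Hence in both rows, $g_j\ne\pi_j(y)$ implies
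$$d(y,g_j)\ge q+\ell_j^2=b_j+2\gamma\ell_j^2\ge(1+\gamma)b_j .$$
In one cell, at most $2^TN^{T/2}$ points satisfy $\pi_j(y)=g_j$ for at least half of the indices $j$. Over $O(N^{T/3})$ cells these are $o(|Y|)$ points. Every other point has average at least $1+\gamma/2$. ∎

**Lemma 8.** *Take a row of Lemma 7, with gap $\rho$ and exponent $t$. For capacities of the type in that row, no oblivious aggregation with $O(k^t)$ cells has a ratio $\rho'<\rho$.*

*In the nonuniform rows, the same holds for every polynomial-time aggregation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It holds for every deterministic polynomial-time aggregation unless $\mathrm P=\mathrm{NP}$.*

*Proof.* An oblivious aggregation has the same output distribution on $U_1,\dots,U_T$, and likewise on $V_1,\dots,V_T$. Since $k=O(\kappa)$, it outputs $O(\kappa^t)$ cells. Lemma 6 gives $\rho'b_j\ge\mathbb E\beta(\mathcal K,G)-2\eta$, with $G=G_j$ or $G=F_j$ respectively. Divide by $b_j\ge1/2$ and average over $j$. This gives $\rho'\ge\rho-o(1)-4\eta$, which is false for small $\eta$ and large $N$.

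For the second part, note that all $b_j$ have a common value $b$ in the nonuniform rows. Fix $\eta<\min\{1,(\rho-\rho')b/4\}$. Run Algorithm 1 with $N$ equal to the size of $\varphi$ plus a sufficiently large constant. By Lemma 7, some $j$ has $\mathbb E\beta(\mathcal K,F_j)\ge\rho b-\eta$.

The values $\beta(\mathcal K,F_j)$ are bounded by a constant and computable in polynomial time. Polynomially many runs therefore estimate all their expectations within $\eta/2$, except with exponentially small probability. For a deterministic aggregation, one run gives them exactly. So the index $j$ chosen in line 7 satisfies
$$\mathbb E\beta(\mathcal K,F_j)-2\eta\ge\rho b-4\eta>\rho'b .$$
By case 3 of Lemma 6, $\varphi_j$ is not the only satisfiable formula among the $T$. Neither is a formula deleted in line 6, since the instance would then be feasible.

Thus the list always contains a satisfiable formula if and only if $\varphi$ is satisfiable. Its length stays below $2T$, so Algorithm 1 decides 3-SAT in polynomial time. ∎

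The Cube system gives a stronger bound when the cells must be near-optimal for KM.

**Lemma 9.** *In the instance $U_2$ of the Cube system, every $\mathcal K$ with $o(k\log k)$ cells and $cost(\mathcal K)\le(1+\theta^2)opt_{KM}$ satisfies*
$$B(\mathcal K,u)\ge\frac{(4+b_1)(1-\theta/4)-2\eta-o(1)}{b_2}\;opt(u).$$

*Proof.* Putting a center at every site shows that $opt_{KM}\le|Y|b_1$. Restrict the cells to $Y$, which does not increase their cost. There remain $m=o(N\kappa)=o(|Y|)$ nonempty cells.

Two distinct points of $Y$ with the same even end have $d=2b_1$. Two with the same odd end have $d=2b_2=2b_1+8\theta$. Two on disjoint edges have $d\ge4\ge2b_2$.

Let $n_K$ be the largest number of points of $K$ that share an even end. The cost of $K$ is
$$\frac1{2|K|}\sum_{y,y'\in K}d(y,y')\ge(|K|-1)b_1+4\theta(|K|-n_K).$$
Summing over the cells gives $4\theta\sum_K(|K|-n_K)\le\theta^2|Y|+m$. Hence $\sum_K(n_K-1)\ge(1-\theta/4-o(1))|Y|$.

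Take an even vertex $z$ and an odd vertex $g$, and consider the points $y$ on edges at $z$. If $g$ is adjacent to $z$, all but one of them have $d(y,g)=4+b_1$. Otherwise all of them have $d(y,g)\ge8$. So $|Y|\beta(\mathcal K,F_2)\ge(4+b_1)\sum_K(n_K-1)$, and Lemma 6 completes the proof. ∎

### 3.2 Performance Analysis

We now show that these bounds are attained. The *KM subroutine with accuracy $\epsilon$* is the one used in [4]. For fixed $\epsilon$, it returns in polynomial time a partition into $O(k\log\epsilon^{-1})$ cells of cost at most $(1+\epsilon)opt_{KM}$ [2].

The next lemma controls the mean of the vectors $v_{\mathcal K}$ over a mixture of partitions. Cheng et al. [12] use such a mean displacement, with a Frank–Wolfe iteration, to obtain their ratio $3$. Part (b) is an oblivious counterpart of their argument.

**Lemma 10.** *(a) For uniform capacities, there is a randomized oblivious aggregation with at most $k$ cells and ratio $2$.*

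*(b) For arbitrary capacities, there is a randomized polynomial-time oblivious aggregation with $O(k\log\epsilon^{-1})$ cells and ratio $3+O(\epsilon)$.*

*Proof.* (a) If $opt_{KM}=0$, group equal points together. By Lemma 2 the ratio is $1$.

Otherwise fix an optimal partition $P_u$ for each $\lceil n/k\rceil\le u\le n$, and write $v_u=v_{P_u}$. If $u\le u'$, then $P_u$ is feasible for $u'$. The two parts of Lemma 2 then give
$$B(P_u,u')+B(P_{u'},u)\le2\|v_u\|^2+2\|v_{u'}\|^2-2\langle v_u,v_{u'}\rangle .$$
This inequality is symmetric, so it holds for all pairs.

Given a distribution $\mu$ on capacities, let $\nu(u)$ be proportional to $\mu(u)/opt(u)$. For independent $u,u'\sim\nu$,
$$\mathbb E\,B(P_{u'},u)\le2\,\mathbb E\|v_u\|^2-\|\mathbb Ev_u\|^2\le2\,\mathbb E\,opt(u).$$
Equivalently, $B(P_{u'},u)/opt(u)$ has mean at most $2$ when $u\sim\mu$ and $u'\sim\nu$. By the minimax theorem, a single distribution of $u'$ achieves mean at most $2$ for every $u$.

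(b) Let $\epsilon\le1/2$, $\tau=\lceil\epsilon^{-2}\rceil$ and $w_0=0\in(\mathbb R^d)^n$. For $t=0,\dots,\tau-1$, run the KM subroutine on the shifted points $x+w_t(x)/2$. View its output $\mathcal K_t$ as a partition of $X$, and put
$$v_t=v_{\mathcal K_t},\qquad w_{t+1}=(1-\epsilon)w_t+\epsilon v_t .$$
Output $\mathcal K_t$ for a uniformly random $t$.

Let $P$ be optimal for $u$, and put $v=v_P$ and $b=\|v\|$. On the shifted points, $P$ costs at most $\|v+w_t/2\|^2$. The partition $\mathcal K_t$ costs $\|v_t+w'/2\|^2$, where $w'$ is $w_t$ minus its cell averages. Since $\langle v_t,w'\rangle=\langle v_t,w_t\rangle$,
$$\|v_t\|^2+\langle v_t,w_t\rangle\le(1+\epsilon)\|v+w_t/2\|^2 .\tag{2}$$
If $\|w_t\|\le4b$, then (2) gives
$$\|w_{t+1}\|^2\le(1-\epsilon)^2\|w_t\|^2+2\epsilon(1-\epsilon)\big(\|v_t\|^2+\langle v_t,w_t\rangle\big)\le\big(16(1-\epsilon)^2+18\epsilon\big)b^2\le16b^2 .$$
So $\|w_t\|\le4b$ for all $t$, and then $\|v_t\|=O(b)$ by (2).

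Telescoping $\|w_{t+1}\|^2-\|w_t\|^2=2\epsilon\langle w_t,v_t-w_t\rangle+O(\epsilon^2b^2)$ and $w_{t+1}-w_t=\epsilon(v_t-w_t)$ yields
$$\mathbb E\langle v_t,w_t\rangle\ge\mathbb E\|w_t\|^2-O(\epsilon b^2),\qquad\|\mathbb Ev_t-\mathbb Ew_t\|\le4\epsilon b .$$
Averaging (2) now gives $\mathbb E\|v_t\|^2\le b^2+\langle v,\mathbb Ev_t\rangle+O(\epsilon b^2)$. By Lemma 2,
$$\mathbb EB(\mathcal K_t,u)\le2\,\mathbb E\|v_t\|^2-2\langle v,\mathbb Ev_t\rangle+b^2\le(3+O(\epsilon))b^2 .\qquad∎$$

Part (b) of the next lemma is the argument of Barger and Feldman [10], restated for plans.

**Lemma 11.** *Let $\epsilon\le1/2$.*

*(a) For uniform capacities, there is an oblivious aggregation with $k^{O(\epsilon^{-1}\log\epsilon^{-1})}$ cells and ratio $1+\epsilon$.*

*(b) For arbitrary capacities, there is a polynomial-time oblivious aggregation with $(O(k\log\epsilon^{-1}))^{O(\epsilon^{-2})}$ cells and ratio $1+O(\epsilon)$.*

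*Proof.* (a) Put $a^2=opt_{KM}$ and $J=\lceil\log_{1+\epsilon}(16/\epsilon^2)\rceil$. For $i=0,\dots,J$, take the smallest capacity whose optimum is at most $(1+\epsilon)^ia^2$, and an optimal partition $P^i$ for it. Let $\mathcal K$ be the common refinement of these partitions. It has at most $k^{J+1}$ cells and cost at most $a^2$.

Let $b^2=opt(u)$. If $b^2\le(1+\epsilon)^Ja^2$, take the least $i\ge0$ with $b^2\le(1+\epsilon)^ia^2$. Then $P^i$ is feasible for $u$, is refined by $\mathcal K$, and costs at most $(1+\epsilon)b^2$. Otherwise $a\le\epsilon b/4$, and Lemma 2 gives $B\le a^2+(a+b)^2\le(1+\epsilon)b^2$.

(b) Use the KM subroutine with accuracy $\epsilon^2$. Let $\mathcal K_1$ be its output on $X$, and obtain $\mathcal K_{t+1}$ by running it inside every cell of $\mathcal K_t$. Output the first $\mathcal K=\mathcal K_t$ with
$$cost(\mathcal K_t)-cost(\mathcal K_{t+1})\le\epsilon^2cost(\mathcal K_1).$$
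This happens for some $t\le\epsilon^{-2}+1$.

Let $P$ be optimal for $u$, with cost $b^2$, and let $P'$ be the common refinement of $\mathcal K$ and $P$. We have $cost(\mathcal K_1)\le2b^2$ and $cost(\mathcal K_{t+1})\le(1+\epsilon^2)cost(P')$. So $g=v_{\mathcal K}-v_{P'}$ satisfies
$$\|g\|^2=cost(\mathcal K)-cost(P')\le3\epsilon^2b^2 .$$
The vector $v_P-v_{\mathcal K}$ is constant on the parts of $P'$, so it is orthogonal to $v_{P'}$. Lemma 2 gives
$$B(\mathcal K,u)\le b^2-2\langle g,v_P-v_{\mathcal K}\rangle\le(1+O(\epsilon))b^2 .\qquad∎$$

We next find the exact guarantee of the algorithm of [4], whose second step also confines the centers to $S$.

**Lemma 12.** *Let $\lambda\ge1$. Consider all uniform instances and all representing sets $S$ of size $O(k)$ with $\sum_xd(x,S)\le\lambda\,opt_{KM}$. The worst-case ratio of an $h$-optimal partition is $\big(\sqrt\lambda+\sqrt2(1+\sqrt\lambda)\big)^2$. It is approached on the line with $u=2$ and $|S|\le3k$. As $\lambda\to1$, it tends to $9+4\sqrt2$.*

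*Proof.* Put $a^2=\sum_xd(x,S)$ and $b^2=opt(u)$, so that $a\le\sqrt\lambda\,b$. An $h$-optimal solution may be taken to have its centers $c(x)$ in $S$. Its $h$-cost is then $a^2+t^2$, where $t^2=\sum_xd(\pi(x),c(x))$.

On the moved points $\pi(x)$, an optimal partition of $X$ costs at most $(a+b)^2$. Using the best moved point of each cluster as its center at most doubles this cost. So $t\le\sqrt2(a+b)$. The true cost is at most $(a+t)^2$, which proves the upper bound.

For the lower bound, let $k\ge2$, $\alpha=\sqrt{\lambda(2k-2)/(2k-1)}$ and $L=\sqrt2(1+\alpha)$. Take points $x_1<\dots<x_{2k-1}$ whose gaps alternate between $2$ and $2(\alpha+L)$, starting with $2$. A cluster of $j$ points costs at least $2(j-1)$. Pairing across the short gaps therefore gives $opt_{KM}=opt(2)=2(k-1)$.

Let $S$ consist of the points $x_i+(-1)^i\alpha$ and the midpoints of the long gaps. Its cost is $(2k-1)\alpha^2=\lambda\,opt_{KM}$. The moved points have gaps $2+2\alpha$ and $2L$.

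Every feasible solution has $k-1$ pairs. A pair across one short gap adds at least $(2+2\alpha)^2=2L^2$ to $t^2$, since no point of $S$ lies inside that gap. Any other pair spans a long gap and also adds at least $2L^2$. So it is $h$-optimal to pair across the long gaps, with centers at their midpoints. This partition costs $2(k-1)(\alpha+L)^2$. Now let $k\to\infty$. ∎

In this example, reassigning the points to the chosen centers by true distances moves only $x_2$. So that extra step does not change the limit.

We can now state the main results. Ratios are in the sense of Definition 1, and the dimension is unrestricted.

**Theorem 13 (uniform capacities).** *There are absolute constants $c,C>0$ such that, for every sufficiently small $\epsilon>0$, the following hold for some $\delta>0$.*

1. *Suppose an aggregation always outputs $o(k\log k)$ cells of total cost at most $(1+\delta)opt_{KM}$. Then its best ratio lies between $5-\epsilon$ and $5+\epsilon$, even if it sees $u$.*
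2. *No oblivious aggregation with $O(k^{1+\delta})$ cells has ratio $2-\epsilon$. A randomized one with $k$ cells has ratio $2$.*
3. *An oblivious aggregation with ratio $1+\epsilon$ exists with $O(k^{C\epsilon^{-1}\log\epsilon^{-1}})$ cells, but not with $O(k^{c\epsilon^{-1}\log\epsilon^{-1}})$ cells.*

*Proof.* For part 1, use Lemma 9 with small $\theta$ and $\eta$, and take $\delta\le\theta^2$. Lemma 2 gives the upper bound $1+\delta+(1+\sqrt{1+\delta})^2$.

For part 2, use Lemma 8 with the first row of Lemma 7, $T>8/\epsilon$ and $\delta\le1/T$. The upper bound is Lemma 10(a).

For part 3, use Lemma 8 with the third row and a rational $\gamma\in[3\epsilon,4\epsilon]$. The upper bound is Lemma 11(a). ∎

**Theorem 14 (nonuniform capacities).** *There are absolute constants $c,C>0$ such that, for every sufficiently small $\epsilon>0$, the following hold for some $\delta>0$.*

1. *No oblivious aggregation has ratio $3-\epsilon$ with $O(k^{1+\delta})$ cells, or ratio $1+\epsilon$ with $O(k^{c/\epsilon^2})$ cells.*
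2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same is true of polynomial-time aggregations that see the capacities. For deterministic ones, $\mathrm P\ne\mathrm{NP}$ suffices.*
3. *Randomized polynomial-time oblivious aggregations achieve ratio $3+\epsilon$ with $O(k\log\epsilon^{-1})$ cells, and ratio $1+\epsilon$ with $O(k^{C/\epsilon^2})$ cells.*

*Proof.* Parts 1 and 2 follow from Lemma 8. Use the second row of Lemma 7 with $T>2/\epsilon$ and $\delta=1/T$, and the fourth row with a rational $\gamma\in[3\epsilon,4\epsilon]$. Part 3 follows from Lemmas 10(b) and 11(b) after rescaling $\epsilon$. ∎

## 4. Conclusion and future work

A sharper analysis brings the constant of [4] from $69$ to $9+4\sqrt2$, and a perfect second subroutine brings it to $5$. To go lower with $O(k)$ cells of interchangeable points, one must stop asking that the cells be near-optimal for KM. Oblivious aggregation then stops at $2$ for uniform capacities and at $3$ for nonuniform ones. In the nonuniform case, seeing the capacities does not help a polynomial-time first step unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

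Three questions remain. Our aggregation with ratio $2$ uses optimal HCKM solutions, and we do not know whether a polynomial-time one with $O(k)$ cells can beat $3$ for uniform capacities. We have not found the exact ratio for $k^t$ cells at a fixed $t>1$. Finally, the thresholds for $O(k)$ cells in a fixed dimension are open.

## References

[1] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean $k$-means. SoCG 2015.

[2] D. Hsu, M. Telgarsky. Greedy bi-criteria approximations for $k$-medians and $k$-means. arXiv:1607.06203.

[3] M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum, M. Włodarczyk. Constant-factor FPT approximation for capacitated $k$-median. ESA 2019.

[4] Y. Xu, R. H. Möhring, D. Xu, Y. Zhang, Y. Zou. A constant FPT approximation algorithm for hard-capacitated $k$-means. arXiv:1901.04628.

[5] H. Ding, J. Xu. A unified framework for clustering constrained data without locality property. SODA 2015.

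[6] A. Bhattacharya, R. Jaiswal, A. Kumar. Faster algorithms for the constrained $k$-means problem. arXiv:1504.02564.

[7] V. Cohen-Addad, J. Li. On the fixed-parameter tractability of capacitated clustering. ICALP 2019.

[8] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. IEEE Trans. Knowl. Data Eng. 15 (2003).

[9] M. Schmidt, J. Wargalla. Coresets for constrained $k$-median and $k$-means clustering in low dimensional Euclidean space. arXiv:2106.07319.

[10] A. Barger, D. Feldman. $k$-Means for streaming and distributed big sparse data. arXiv:1511.08990.

[11] S. Song, G. Mo, H. Ding. Relax and merge: a simple yet effective framework for solving fair $k$-means and $k$-sparse Wasserstein barycenter problems. ICLR 2025.

[12] K. Cheng, G. Mo, S. Song, H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974.

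[13] A. Dallal, R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920.

[14] M. Prabhu, C. Schwiegelshohn, S. Shyam, E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.

[15] C. A. Tovey. A simplified NP-complete satisfiability problem. Discrete Appl. Math. 8 (1984).

[16] R. A. Hearn, E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. Theoret. Comput. Sci. 343 (2005).

[17] A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Math. Systems Theory 13 (1979).

[18] M. Ogihara. Polynomial-time membership comparable sets. SIAM J. Comput. 24 (1995).
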